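# Worst-case horizons in sample-based detectability of linear discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krauss, Lopez and Müller showed that an incrementally input/output-to-state stable (i-IOSS) system stays detectable under irregular sampling if, from some time $t^*$ on, its output is bounded in terms of earlier samples and inputs. We study how large $t^*$ can be for linear systems of order $n$ with any number of outputs. We consider sampling schemes that omit some measurements and in which distant omissions can be combined freely. If the minimal sets of instants that the scheme cannot omit have maximal size $d$, the worst-case $t^*$ is $\Theta(n^d)$ and sample-based i-IOSS is coNP-complete. If their sizes are unbounded, the worst case is superpolynomial, and it is $\exp(n^{\Theta(1)})$ for schemes described by a finite automaton. When gaps of one and two steps occur in arbitrary order, it equals $n(n+1)/2+2$.

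## I. Introduction

An estimator that receives its data over a network, or from occasional laboratory tests, sees only part of the output sequence. Its designer needs to know whether these data determine the state and how long it takes to collect enough of them. For an unstable plant, this waiting time also determines how strongly disturbances are amplified.

The standard detectability notion for nonlinear systems is i-IOSS [2]. Krauss, Lopez and Müller [1] introduced a sample-based version of it. Their sufficient condition requires that, after a finite time $t^*$, output differences are bounded in terms of earlier sampled output differences and input differences. The estimates they obtain depend on this *horizon* $t^*$, whose size is left open.

For linear systems, conditions for observability from irregular samples are given in [3], [4] and are connected to sample-based i-IOSS in [5]. The closest work is that of Jungers, Kundu and Heemels [6], where data losses are constrained by an automaton. They prove that observability and detectability are decidable, using Skolem's theorem, and obtain a finite observability horizon by compactness. In [7], the worst estimation time of a given system is computed by enumerating loss signals. We know of no earlier result that determines how the worst-case horizon grows with the system order for such schemes.

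In this paper we study this growth. Let $T_K(n)$ be the worst-case horizon of linear systems of order at most $n$ under a sampling scheme $K$. An *obstruction* is a minimal pattern of instants that $K$ never omits entirely, and $d$ is the supremum of the sizes of obstructions. Suppose that $K$ omits some measurements and that distant omissions can be combined freely (Assumption 1). We prove the following.

- If $d<\infty$, then $T_K(n)=\Theta(n^d)$. The lower bound is attained by multi-output systems that share one set of i-IOSS comparison functions, but whose sample-based disturbance gain is at least $2^{cn^d}$.
- If $d=\infty$, then $T_K(n)$ is superpolynomial. If $K$ is also described by a finite automaton, then $2^{cn^{1/4}}\le T_K(n)\le 2^{n^{c'}}$ for large $n$. This case already occurs when gaps of two and three steps appear in arbitrary order.
- For gaps of one and two steps in arbitrary order, $T_K(n)=n(n+1)/2+2$. This is attained by a single-output system without pathological sampling periods.
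- For each fixed $K$ with $d<\infty$, deciding sample-based i-IOSS of a linear system is coNP-complete, and so is deciding the sufficient condition of [1].

Linear systems satisfy the continuity assumption of [1], so the lower bounds limit every quantitative refinement of that paper's sufficiency theorems.

Several of our tools are classical: products of linear recurrences [8], the cyclic reformulation of periodic systems [9], cycles of coprime lengths as in [10], and the rank argument from finite semigroup theory. Trinomials were used in [11] to construct recurrences with quadratically many zeros.

Section II fixes the setting, and Sections III and IV prove the upper and lower bounds. Section V gives a numerical example, and Section VI lists the remaining questions.

## II. Preliminaries and Setup

We consider
$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t),\qquad x(t)\in\mathbb R^n. \tag{1}$$
The differences $\Delta x,\Delta w,\Delta y$ between two solutions satisfy the same equations. We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $a\oplus b=\max\{a,b\}$. Intervals consist of integers, and an empty maximum is zero. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Asymptotic constants may depend on $K$. Finally,
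$$\nu_n(k):=\binom{n+k-1}{k}$$
is the number of monomials of degree $k$ in $n$ variables.

**Definition 1 (Sampling set [1, Def. 4]).** Let $D=(\delta_1,\delta_2,\dots)$ be a sequence of integer gaps with $1\le\delta_i\le\delta_{\max}$. Put $K_i=\{\delta_i,\ \delta_i+\delta_{i+1},\dots\}$ and $K=\{K_1,K_2,\dots\}$.

We exclude the zero gaps allowed in [1], which repeat an instant. With $s_i=\delta_1+\dots+\delta_{i-1}$,
$$K_i=\{t>0:\ t+s_i\in K_1\}. \tag{2}$$
Let $W(t)=\max_{0\le\tau<t}|\Delta w(\tau)|$ and $Y_i(t)=\max_{\tau\in K_i,\,\tau<t}|\Delta y(\tau)|$.

**Definition 2 (Sample-based i-IOSS [1, Def. 5]).** System (1) is sample-based i-IOSS if there are $\bar\beta\in\mathcal{KL}$ and $\bar\gamma_1,\bar\gamma_2\in\mathcal K$ such that all pairs of solutions satisfy
$$|\Delta x(t)|\le\bar\beta(|\Delta x(0)|,t)\oplus\bar\gamma_1(W(t))\oplus\bar\gamma_2(Y_i(t))\qquad\forall t\ge0,\ \forall i. \tag{3}$$
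It is i-IOSS if this holds with $K_i$ replaced by all nonnegative integers.

Observable linear systems are i-IOSS. By [1, Thms. 1 and 3], an i-IOSS system (1) satisfies (3) and its time-discounted version if there are $\gamma_h,\gamma_w\in\mathcal K$ and $t^*$ such that all pairs of solutions satisfy
$$|\Delta y(t)|\le\gamma_h(Y_i(t))\oplus\gamma_w(W(t))\qquad\forall t\ge t^*,\ \forall i. \tag{4}$$
This is condition (11) of [1].

**Definition 3 (Horizon).** The horizon of (1) is the least $t^*$ for which (4) holds with some $\gamma_h,\gamma_w$. We denote by $T_K(n)$ the supremum of the finite horizons of i-IOSS systems (1) of order at most $n$, with any number of inputs and outputs.

**Definition 4 (Obstructions).** A finite set $S\subset\mathbb Z$ is *losable* if some translate of $S$ consists of positive integers outside $K_1$. An infinite set is losable if all its finite subsets are. An *obstruction* is an inclusion-minimal set $F$ that is not losable, translated so that $\min F=0$. The supremum of $|F|$ over all obstructions is $d(K)$.

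Subsets and translates of losable sets are losable. Obstructions exist, since $\delta_{\max}$ consecutive integers are not losable. A binary word is called losable if the set of positions of its ones is losable. We call $K$ *regular* if the losable words are recognized by a finite automaton.

**Assumption 1.** Some gap $\delta_i$ exceeds one. Moreover, there is $g\ge1$ such that $S\cup S'$ is losable whenever $S,S'$ are finite, nonempty and losable with $\min S'-\max S\ge g$.

Under Assumption 1, singletons are losable, so $d(K)\ge2$. Consecutive elements of an obstruction $F$ differ by less than $g$, since otherwise $F$ would split into two losable parts at distance at least $g$. Hence
$$\max F\le(|F|-1)(g-1). \tag{5}$$

**Example 1 (At least $a$ measurements in any $b$ consecutive instants).** Let $1\le a<b$. Enumerate the finite sets having at most $b-a$ elements in any $b$ consecutive integers. Place translates of them one after another in the positive integers, at distance $b$, and let $K_1$ be the complement. The finite losable sets are exactly those enumerated. Thus Assumption 1 holds with $g=b$, and $d(K)=b-a+1$.

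**Example 2 (Gaps from $G$ in arbitrary order).** Let $G$ be a finite set of positive integers with $\gcd G=1$ and $\delta=\max G\ge2$. Let $D$ be a sequence over $G$ that contains every finite word over $G$, and call the resulting scheme $K^G$.

A finite set is losable exactly when it is avoided by a *path*, meaning a two-sided increasing sequence with steps in $G$. An automaton can guess such a path, so $K^G$ is regular. All integers from some $r_0$ on are sums of elements of $G$. Paths avoiding $S$ and $S'$ can therefore be joined when $\min S'-\max S\ge2\delta+r_0$, so Assumption 1 holds.

## III. Upper bounds on the horizon

This section does not use Assumption 1. We first express (3) and (4) through the zeros of free responses, and then bound the time needed to examine these zeros.

### A. Hidden states

For $\xi\in\mathbb R^n$, let $\Sigma(\xi)=\{t\ge0:CA^t\xi\ne0\}$. We call $\xi$ *hidden* if $\Sigma(\xi)$ is losable. If $\xi$ is hidden, so is $A\xi$. An integer $N\ge n$ is a *test length* if $A^n\xi$ is hidden whenever $\Sigma(\xi)\cap[0,N)$ is losable.

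**Lemma 1.** *Let $C\xi\ne0$, $M\ge1$, and let $S=\Sigma(\xi)\cap[0,M)$ be losable. Then there are $i$ and $0\le\sigma<\delta_{\max}$ such that $CA^{t+\sigma}\xi=0$ for all $t\in K_i$ with $t<M-\sigma$.*

*Proof.* Let $S+\tau$ consist of positive integers outside $K_1$. Since $0\in S$, we have $\tau\ge1$. Take the first $s_i\ge\tau$ and put $\sigma=s_i-\tau<\delta_{\max}$. If $t\in K_i$, then $t+\sigma+\tau\in K_1$ by (2), so $t+\sigma\notin S$. ∎

**Lemma 2.** *Let $S$ be a set of at most $k$ nonnegative integers, and suppose that $Z=\{t\ge0:t+S\subset\Sigma(\xi)\}$ is nonempty. Then $Z$ meets $[0,\nu_n(k))$. If $\xi\in\operatorname{im}A^n$, then $Z$ meets every interval of $\nu_n(k)$ nonnegative integers.*

*Proof.* The case $S=\emptyset$ is trivial. Otherwise fix $t_0\in Z$, and for each $j\in S$ choose a row $c_j$ of $C$ with $c_jA^{t_0+j}\xi\ne0$. Then $\pi(x)=\prod_{j\in S}c_jA^jx$ is a homogeneous polynomial of degree $|S|$.

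Composition with $A$ is a linear operator on the space of such polynomials, whose dimension is at most $\nu_n(k)$. By the Cayley–Hamilton theorem, $v(t)=\pi(A^t\xi)$ satisfies a monic linear recurrence of order at most $\nu_n(k)$. Since $v(t_0)\ne0$, one of its first $\nu_n(k)$ values is nonzero, and $v(t)\ne0$ implies $t\in Z$.

For the second claim, restrict the polynomials to $\operatorname{im}A^n$, where $A$ is invertible. The recurrence can then also be run backwards, so $v$ cannot have $\nu_n(k)$ consecutive zeros. ∎

In particular, taking $S=\{0\}$ shows that a free response that is eventually zero vanishes for all $t\ge n$. The following criterion is close in spirit to [5], [6]. We need its quantitative part.

**Proposition 1.** *Let $N$ be a test length.*

*(a) The horizon is finite if and only if $CA^n\xi=0$ for every hidden $\xi$. In that case it is at most $N+1$.*

*(b) The system is sample-based i-IOSS if and only if $A^t\xi\to0$ for every hidden $\xi$.*

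*Proof. Part one (necessity):* Let $\xi$ be hidden. If $\Sigma(\xi)=\emptyset$, both conclusions are immediate. Otherwise put $\eta=A^{\min\Sigma(\xi)}\xi$. For $M\ge\delta_{\max}$, apply Lemma 1 to $\eta$, and take $\Delta x(0)=A^\sigma\eta$, $\Delta w=0$ and $t=M-\sigma$. Then $Y_i(t)=W(t)=0$.

If (4) holds, it follows that $CA^M\eta=0$ for all large $M$, and hence $CA^n\xi=0$. If (3) holds, then
$$|A^M\eta|\le\bar\beta\Big(\max_{0\le\sigma<\delta_{\max}}|A^\sigma\eta|,\ M-\delta_{\max}\Big)\to0 .$$

*Part two (sufficiency):* Fix $i$ and $t\ge N+1$, and let $J=\{j\in[0,N):t-N+j\in K_i\}$. By (2), $[0,N)\setminus J$ is losable. Thus, if $CA^j\eta=0$ for all $j\in J$, then $A^n\eta$ is hidden.

Under the hypothesis in (a), the response from such an $\eta$ vanishes from time $2n$ on, and hence from time $n$ on. So $CA^N\eta=0$. Under the hypothesis in (b), $\Pi A^N\eta=0$, where $\Pi$ is the spectral projection of $A$ for the eigenvalues of modulus at least one.

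Put $Q=C$ in case (a) and $Q=\Pi$ in case (b). We have shown that $QA^N$ factors linearly through $(CA^j)_{j\in J}$. There are finitely many sets $J$, so one constant $c_1$ gives
$$|QA^N\xi|\le c_1\max_{j\in J}|CA^j\xi|\qquad\text{for all }\xi .$$
Take $\xi=\Delta x(t-N)$. For $j\le N$, the vectors $\Delta x(t-N+j)$ and $A^j\xi$ differ by at most a constant times $W(t)$. Therefore
$$|Q\Delta x(t)|\le c_2\,(Y_i(t)\oplus W(t))\qquad\forall t\ge N+1,\ \forall i.$$

This proves (a). For (b), note that $(I-\Pi)\Delta x$ obeys a Schur stable recursion driven by $\Delta w$, and that $|\Delta x(t)|\le c_3(|\Delta x(0)|\oplus W(t))$ for $t\le N$. These estimates give (3) with linear gains and exponential $\bar\beta$. ∎

### B. Bounded obstructions

**Theorem 1.** *Suppose that every obstruction has at most $d$ elements and lies in $[0,\ell]$. Let $N=\nu_n(d)+\ell$. Then $\xi$ is hidden if and only if $\Sigma(\xi)\cap[0,N)$ is losable, and*
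$$T_K(n)\le\binom{n+d-1}{d}+\ell+1 .$$

*Proof.* If $\xi$ is not hidden, then $\Sigma(\xi)$ contains a translate $t+F$ of an obstruction. By Lemma 2 we may take $t<\nu_n(d)$, so that $t+F\subset[0,N)$. This proves the nontrivial direction of the equivalence. Thus $N$ is a test length, and Proposition 1(a) applies. ∎

### C. Regular sampling schemes

If obstructions can be arbitrarily long, we must also bound the length of the shortest one that occurs in a response.

**Theorem 2.** *Let $K$ be regular, and let $q$ be the number of states of the minimal complete deterministic automaton for the losable words. Then*
$$T_K(n)\le2^{(n+1)^q}+n+1 .$$

*Proof.* Let $\mathcal L$ be the language of losable words. For a language $X$ and a word $u$, put $X\cdot u=\{v:uv\in X\}$. By the Myhill–Nerode theorem, the set $\mathcal Q$ of all $\mathcal L\cdot u$ has $q$ elements. It contains $\emptyset$. Define the *rank* of $u$ as $|\mathcal Q\cdot u|$. A losable word $u$ has rank at least two, because $\mathcal Q\cdot u$ contains both $\emptyset$ and $\mathcal L\cdot u\neq\emptyset$.

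Let $\eta\in\operatorname{im}A^n$ not be hidden, and let $\omega$ be the infinite indicator word of $\Sigma(\eta)$. By Lemma 2, no tail of $\omega$ is losable. Order words of equal length componentwise. Call a factor (contiguous subword) of $\omega$ *maximal* if no other factor dominates it.

*Part one:* We show that, for every losable maximal factor $u$, there is a maximal factor of smaller rank and of length at most $|u|+\nu_n(|u|)$.

By Lemma 2, a factor dominating $u$ starts in every interval of $\nu_n(|u|)$ positions. By maximality, this factor equals $u$. Thus the occurrences $t_1<t_2<\cdots$ of $u$ satisfy
$$t_1<\nu_n(|u|),\qquad t_{k+1}-t_k\le\nu_n(|u|). \tag{6}$$
Write the factor on $[t_k,t_{k+1}+|u|)$ as $ue_k$. It begins and ends with $u$. Choose a maximal factor that dominates it. Since $u$ is maximal, this factor also begins and ends with $u$. Write it as $ue_k'$, where $e_k'\ge e_k$. Because it ends with $u$,
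$$(\mathcal Q\cdot u)\cdot e_k'\subset\mathcal Q\cdot u .$$

Suppose that equality holds for every $k$. Then each map $X\mapsto X\cdot e_k'$ permutes $\mathcal Q\cdot u$ and fixes $\emptyset$. Hence $\mathcal L\cdot ue_1'\cdots e_k'\ne\emptyset$, so $ue_1'\cdots e_k'$ is losable for every $k$. The dominated words $ue_1\cdots e_k$ are then losable too. These are arbitrarily long prefixes of a tail of $\omega$, a contradiction. Some $ue_k'$ therefore has smaller rank than $u$.

*Part two:* Start with the empty word, which is maximal and has rank $q$. After at most $q-1$ applications of part one, we reach a maximal factor that is not losable.

Put $m_j=2^{(n+1)^j}$. Since $\nu_n(k)\le(k+1)^{n-1}$, the inequality $|u|+1\le m_j$ implies
$$|u|+\nu_n(|u|)+1\le2m_j^n\le m_{j+1}.$$
The final factor thus has length less than $m_{q-1}$. The bound (6) holds for every maximal factor, so this factor occurs within $[0,m_q)$. Hence $\Sigma(\eta)\cap[0,m_q)$ is not losable. Applying this to $\eta=A^n\xi$ shows that $n+m_q$ is a test length, and Proposition 1(a) applies. ∎

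The bound is independent of the entries of $A$ and $C$, and its proof does not use Skolem's theorem.

**Remark 1.** If $D$ is periodic and the gaps in one period sum to $p$, then $T_K(n)\le np+1$. Indeed, a response with $n$ successive zeros in a residue class modulo $p$ vanishes on the rest of that class, by the Cayley–Hamilton theorem for $A^p$ (compare [6]). Hence $np$ is a test length. The lower bounds below therefore need a hypothesis such as Assumption 1.

## IV. Lower bounds on the horizon

A long horizon requires a state that the samples miss for a long time. The difficulty is to keep the horizon finite: shifts and linear combinations of this state must not be missed forever.

### A. A construction for every obstruction

Let Assumption 1 hold and fix an obstruction $F$. Let $V$ be a finite-dimensional real vector space and $R:V\to V$ an invertible linear map. For $\mu=1,\dots,m$, let $(\varphi_{\mu,f})_{f\in F}$ be a family of linear functionals on $V$, called a *test*. We say that $v\in V$ *passes* if in every test at least one functional vanishes at $v$.

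Put $\theta=\max F+g$ and $L=(m+1)\theta$. For $0\le j<L$, define
$$C_0=I_V,\qquad C_{\mu\theta+f}=\varphi_{\mu,f},\qquad C_j=0\ \text{ otherwise}.$$
On the state space $V^L$, set $B=I$ and
$$\begin{aligned}A(x_0,\dots,x_{L-1})&=2\,(Rx_{L-1},x_0,\dots,x_{L-2}),\\ C(x_0,\dots,x_{L-1})&=(C_0x_0,\dots,C_{L-1}x_{L-1}).\end{aligned}\tag{7}$$
Each component visits position $0$ once in $L$ steps, so (7) is observable. Write $\xi_v=(v,0,\dots,0)$.

**Lemma 3.** *(a) The set $\Sigma(\xi_v)\cap[0,\kappa L)$ is losable if and only if $v,Rv,\dots,R^{\kappa-1}v$ all pass.*

*(b) For every $\xi\ne0$, there are $0\le s<L$ and $v\ne0$ with $s+\Sigma(\xi_v)\subset\Sigma(\xi)$.*

*Proof.* We have $\Sigma(\xi_v)=\{rL+j:r\ge0,\ 0\le j<L,\ C_jR^rv\ne0\}$. This set lies in the union of the blocks $\{rL\}$ and $rL+\mu\theta+F$, and consecutive blocks are at distance at least $g$. By Assumption 1, a subset of this union is losable exactly when its intersection with each block is losable. By minimality of $F$, this means that it contains no entire block $rL+\mu\theta+F$. This proves (a).

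For (b), choose $s<L$ such that the component $v$ of $A^s\xi$ in position $0$ is nonzero. The components never mix and are read by different outputs. Hence $\Sigma(\xi_v)\subset\Sigma(A^s\xi)$. ∎

We now choose tests that force the state to be a collection of cyclic counters, and one further test that fails only when all counters align.

**Theorem 3.** *Let Assumption 1 hold, let $F$ be an obstruction, and let $1\le k\le|F|$. Let $p_1,\dots,p_k\ge2$ be pairwise coprime with product $P$. Put*
$$L=(k+2)(\max F+g),\qquad H=L(P-1)-\delta_{\max},$$
*and assume $H\ge0$. There is a system (1) of order $L\big(1+\sum_\mu(p_\mu-1)\big)$, with $B=I$ and $\|C\|\le\sqrt2$, such that:*

*(i) it is i-IOSS with comparison functions that depend only on $L$;*

*(ii) its horizon is finite, and it is sample-based i-IOSS;*

*(iii) its horizon exceeds $H$, and all functions for which (3) holds satisfy*
$$\bar\beta(s,0)\ge2^Hs,\qquad\bar\gamma_1(s)\ge2^Hs\qquad\forall s\ge0 .$$

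*Proof.* Give the space
$$V=\Big\{(\rho,z_1,\dots,z_k):\ \rho\in\mathbb R,\ \ z_\mu:\mathbb Z/p_\mu\mathbb Z\to\mathbb R,\ \ \sum_a z_\mu(a)=\rho\ \text{ for all }\mu\Big\}$$
its Euclidean norm. Its dimension is $1+\sum_\mu(p_\mu-1)$. Let $R$ fix $\rho$ and replace each $z_\mu(\cdot)$ by $z_\mu(\cdot+1)$. Then $R$ is orthogonal.

Write $F=\{f_1<\dots<f_{|F|}\}$ and recall that $|F|\ge2$. Define $m=k+1$ tests by
$$\varphi_{\mu,f_1}=z_\mu(0),\qquad\varphi_{\mu,f_j}=\rho-z_\mu(0)\qquad(\mu\le k,\ j\ge2),$$
$$\varphi_{k+1,f_j}=z_{\min\{j,k\}}(0)\qquad(j\ge1).$$
Then $R^rv$ passes if and only if
$$z_\mu(r)\in\{0,\rho\}\ \text{ for all }\mu,\qquad z_1(r)\cdots z_k(r)=0. \tag{8}$$
Take the system (7) in orthonormal coordinates. It satisfies $\|C\|\le\sqrt2$ and $|A\xi|=2|\xi|$.

*Part one:* Since $C_0=I_V$, we have $|\xi|\le\sqrt L\max_{0\le j<L}|CA^j\xi|$. Over at most $L$ steps, the disturbances change the state difference by at most $2^LW(t)$. Taking $\xi=\Delta x(t-L)$ gives, for $t\ge L$,
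$$|\Delta x(t)|\le2^L\sqrt L\Big(\max_{0\le\tau<t}|\Delta y(\tau)|+\sqrt2\,2^LW(t)\Big)+2^LW(t).$$
For $t<L$, we have $|\Delta x(t)|\le4^L2^{-t}|\Delta x(0)|+2^LW(t)$. This proves (i).

*Part two:* Suppose that (8) holds for all $0\le r<P$. If $\rho\ne0$, then each $z_\mu$ takes values in $\{0,\rho\}$ and sums to $\rho$, so it has exactly one nonzero entry. By the Chinese remainder theorem, some $r<P$ selects all these entries simultaneously, contradicting (8). Thus $\rho=0$, and (8) gives $v=0$.

By Lemma 3, $\Sigma(\xi)\cap[0,L(P+1))$ is therefore not losable for any $\xi\ne0$. Hence a test length exists and zero is the only hidden state. Proposition 1 gives (ii).

*Part three:* Let $v$ have $\rho=1$, with $z_\mu$ the indicator of $-1$ modulo $p_\mu$. Then (8) holds for $0\le r\le P-2$. With $M=L(P-1)$, the set $\Sigma(\xi_v)\cap[0,M)$ is losable by Lemma 3(a). Moreover, $0,M\in\Sigma(\xi_v)$.

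Take $i,\sigma$ from Lemma 1. Put $\eta=A^\sigma\xi_v$ and $t=M-\sigma\ge H+1$. For $\Delta x(0)=\eta$ and $\Delta w=0$,
$$Y_i(t)=W(t)=0,\qquad\Delta y(t)\ne0,\qquad|\Delta x(t)|=2^t|\eta| .$$
Thus (4) fails at time $t$, whatever the gains. Scaling $\eta$ in (3) gives $\bar\beta(s,0)\ge\bar\beta(s,t)\ge2^ts$.

Finally, take $\Delta x(0)=0$, $\Delta w(0)=A\eta$, and no later disturbance. From time $1$ on this is the same trajectory, and $0\notin K_i$. Hence (3) and scaling give $\bar\gamma_1(s)\ge2^{t-1}s$. ∎

Together with Section III, this yields our main result.

**Corollary 1.** *Let Assumption 1 hold.*

*(a) If $d=d(K)<\infty$, then $T_K(n)=\Theta(n^d)$. The lower bound is attained by systems with common i-IOSS comparison functions, for which (3) forces $\bar\gamma_1(s)\ge2^{cn^d}s$ with some $c>0$.*

*(b) If $d(K)=\infty$, then $T_K(n)/n^k\to\infty$ for every $k$.*

*(c) If $d(K)=\infty$ and $K$ is regular, there are $c,c'>0$ such that $2^{cn^{1/4}}\le T_K(n)\le2^{n^{c'}}$ for all large $n$.*

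*Proof.* Fix $F$ and $k\le|F|$, and put $p_\mu=1+\mu\,k!\,r$ for an integer $r\ge1$. A prime dividing two of these numbers would divide their difference and hence $k!\,r$, which is impossible. In Theorem 3, $L$ is now fixed, the order is an affine function of $r$, and $P\ge r^k$. Taking the largest $r$ for which the order is at most $n$ gives $H=\Omega(n^k)$. This proves (b) and the lower bound in (a). The upper bound in (a) follows from Theorem 1 and (5).

In (c), the upper bound is Theorem 2. A word encodes an obstruction exactly when it begins and ends with $1$, is not losable, and does not arise from a non-losable word by changing one $0$ to $1$. These words form a regular language, which is infinite. By the pumping lemma, their lengths contain an infinite arithmetic progression.

For each $k$ there is thus an obstruction with $gk\le\max F\le gk+O(1)$, and $|F|\ge k$ by (5). Apply Theorem 3 with the first $k$ primes, which are $O(k\log k)$ by Chebyshev's estimate. Then $L=O(k^2)$, the order is $O(k^4\log k)$, and $P\ge k!$. Choosing $k$ as a small multiple of $(n/\log n)^{1/4}$ proves the lower bound. ∎

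By (a), neither $t^*$ nor the sample-based gains in [1] can be bounded using only $K$, the i-IOSS functions and the continuity modulus of the output map. A bound that also uses the order must grow at least like $n^d$ for the horizon and $2^{cn^d}$ for the disturbance gain.

**Corollary 2.** *For the scheme of Example 1, $T_K(n)=\Theta(n^{b-a+1})$. For the scheme $K^G$ of Example 2, $T_K(n)=\Theta(n^\delta)$ if $G=\{1,\dots,\delta\}$. For every other $G$ in Example 2, the bounds of Corollary 1(c) hold.*

*Proof.* The first claim follows from $d(K)=b-a+1$. If $G=\{1,\dots,\delta\}$, the only obstruction is $[0,\delta)$. Otherwise choose $e\in[1,\delta)\setminus G$ and consider, for $k\ge1$,
$$S_k=[-\delta+1,-1]\ \cup\ \{j\delta+s:0\le j<k,\ s\in G\setminus\{\delta\}\}\ \cup\ \{k\delta\}.$$
A path avoiding the first part must visit $0$. To avoid the second part, it must continue through $\delta,2\delta,\dots,k\delta$. Thus $S_k$ is not losable.

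However, the path $\delta\mathbb Z$ avoids the first two parts, and $e+\delta\mathbb Z$ avoids the last two. Every minimal non-losable subset of $S_k$ therefore contains both $k\delta$ and a negative number. By (5), $d(K^G)=\infty$. ∎

For instance, gaps in $\{1,2,3\}$ give a cubic worst case, whereas gaps in $\{2,3\}$ give a superpolynomial one. These statements are consistent, because more systems have a finite horizon under the second scheme.

### B. The exact horizon for gaps of one and two steps

The systems (7) have several outputs. They also have pathological sampling periods, that is, periods $p$ for which $(A^p,C)$ is unobservable. For $G=\{1,2\}$, neither feature is needed and Theorem 1 is exact.

We use the following case of the Skolem–Mahler–Lech theorem [8]. A nonzero linear recurrence sequence has finitely many zeros if its characteristic roots are nonzero and no quotient of two distinct ones is a root of unity.

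**Theorem 4.** *For $K=K^{\{1,2\}}$ and every $n\ge1$,*
$$T_K(n)=\frac{n(n+1)}2+2 .$$
*The value is attained by a single-output system with integer matrices such that $(A^p,C)$ is observable for every $p\ge1$.*

*Proof.* The upper bound is Theorem 1 with $d=2$ and $\ell=1$. For $n=1$, take $A=2$, $B=C=1$ and a set $K_i$ starting at $2$. Then (4) fails at $t=2$, and zero is the only hidden state.

Now let $n\ge2$ and $M=n(n+1)/2$. Let $r\ge3$ be the odd member of $\{n,n+1\}$, and put
$$\chi(\lambda)=\lambda^r-3\lambda^2+2 .$$
Take the recurrence with characteristic polynomial $\chi$ if $r=n$, and $\chi/(\lambda-1)$ if $r=n+1$. Realize it with state $(y(t),\dots,y(t+n-1))$, output $y(t)$ and $B=I$. The matrix $A$ is invertible and has integer entries.

*Part one (the horizon is finite):* Suppose that $\chi(\lambda)=\chi(\zeta\lambda)=0$ for a root of unity $\zeta$. Eliminating $\lambda^r$ gives
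$$3\lambda^2(\zeta^r-\zeta^2)=2(\zeta^r-1). \tag{9}$$
Since $\lambda$ is an algebraic integer, so is $2(\zeta^r-1)/3$. Subtracting it from $\zeta^r-1$ shows that $(\zeta^r-1)/3$ is one as well. All conjugates of this number have modulus at most $2/3$, so its norm is zero and $\zeta^r=1$. Now (9) and $\lambda\ne0$ give $\zeta^2=1$. As $r$ is odd, $\zeta=1$.

The response from every nonzero state thus has finitely many zeros. Hence every $(A^p,C)$ is observable and no nonzero state is hidden. By Proposition 1, the horizon is finite.

*Part two (a sparse response):* We find a nonzero solution that has no two adjacent nonzero values on an interval of length $M$. Define $u:\mathbb Z\to\mathbb R$ by
$$u(t+r)=3u(t+2)-2u(t),\qquad u(0)=1,\qquad u(-1)=\dots=u(-r+1)=0 .$$
Forward and backward induction show that its support lies in $U_+\cup U_-$, where
$$U_+=\{i(r-2)+jr:i,j\ge0\},\qquad U_-=\{-r-2i-jr:i,j\ge0\}.$$

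Put $h=(r-3)/2$. The elements of $U_+$ with $i+j=k$ have equal parity and lie in $[k(r-2),kr]$. Moreover, $(k+1)(r-2)-kr=r-2-2k$ is at least $3$ for $k<h$ and equals $1$ for $k=h$. Hence $U_+\cap[0,hr]$ has no adjacent elements.

If $r=n$, note that the elements of $U_-$ greater than $-2r$ are odd and at most $-3$. Thus $u$ has no adjacent nonzero values on $[-2r+1,hr]$. This interval has length $r(r+1)/2=M$.

If $r=n+1$, use $\tilde u(t)=u(t)-u(t-r+2)$. It satisfies the recurrence for $\chi/(\lambda-1)$, because $\lambda-1$ divides $\lambda^{r-2}-1$. Also $\tilde u(0)=1$. Its support lies in $U_+\cup U_-\cup(U_-+r-2)$, and the elements of this set in $[-r+1,-1]$ are even. Thus $\tilde u$ has no adjacent nonzero values on $[-r+1,hr]$. This interval has length $r(r-1)/2=M$.

*Part three (the sampling times):* Shift the solution so that the interval becomes $[1,M]$, and call the result $y$. By part one, $y$ eventually has adjacent nonzero values. Lemma 2, applied to the state at time $1$ with $S=\{0,1\}$, gives $t\in[1,M]$ with $y(t)y(t+1)\ne0$. Necessarily $t=M$, so $y(M+1)\ne0$.

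The gaps of $\{0\}\cup\{t\in[1,M]:y(t)=0\}\cup\{M+1\}$ are all one or two. They occur consecutively in $D$, starting at some index $i$. For this $i$, condition (4) fails at time $M+1$. The horizon is therefore at least $M+2$. ∎

### C. The cost of verifying sample-based i-IOSS

The construction (7) also shows that, unless $\mathrm P=\mathrm{NP}$, no necessary and sufficient condition for sample-based i-IOSS can be checked in polynomial time.

**Theorem 5.** *Fix $K$ satisfying Assumption 1 with $d(K)<\infty$. For systems (1) with rational matrices, both sample-based i-IOSS and finiteness of the horizon are coNP-complete. Hardness holds even for observable systems.*

*Proof. Part one (membership):* Let $N$ be as in Theorem 1, so that $N$ is polynomial in $n$. The hidden states form the union, over losable $S\subset[0,N)$, of the spaces
$$X_S=\bigcap_{t\in[0,N)\setminus S}\ker CA^t .$$
By Proposition 1, the horizon is infinite exactly when $CA^nX_S\ne\{0\}$ for some such $S$. Sample-based i-IOSS fails exactly when, for some such $S$, the restriction of $A$ to $X_S+AX_S+\dots+A^{n-1}X_S$ is not Schur stable.

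In both cases, $S$ is a certificate that can be verified in polynomial time. Losability is checked against the fixed finite list of obstructions. The spaces are computed by rational linear algebra. Schur stability is decided by solving the discrete Lyapunov equation and testing positive definiteness.

*Part two (hardness):* Given an integer matrix $E$ and an integer vector $e$, it is NP-complete to decide whether $Ez=e$ has a solution in $\{0,1\}^m$ [12]. Let $V=\{(\rho,z)\in\mathbb R^{1+m}:Ez=\rho e\}$. We may assume $V\ne\{0\}$, since otherwise there is no solution. Take $R=I$ and the $m$ tests
$$\varphi_{\mu,0}=z_\mu,\qquad\varphi_{\mu,f}=\rho-z_\mu\quad(f\in F\setminus\{0\}).$$
In a rational basis of $V$, the observable system (7) can be computed in polynomial time.

A nonzero vector passes exactly when $\rho\ne0$ and $z/\rho$ is a $0$–$1$ solution. By Lemma 3, a nonzero hidden state exists exactly when there is such a solution. Since $A^L=2^LI$ and the system is observable, a nonzero state neither converges to zero nor has an eventually vanishing response. By Proposition 1, each of the two properties holds exactly when there is no solution. ∎

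## V. Numerical example

For $n=5$, the system of Theorem 4 is
$$y(t+5)=3y(t+2)-2y(t).$$
The initial state $(2,-9,0,-6,0)$ produces the following response.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $y(t)$ | −9 | 0 | −6 | 0 | −4 | 0 | 0 | 0 | 0 | 8 | 0 | 0 | 24 | 0 | −16 | 72 |

Any five equally spaced samples determine the state. Nevertheless, the nine samples at times $2,4,6,7,8,9,11,12,14$ all vanish, although their gaps never exceed two. Condition (4) thus fails at $t=16$. By Theorem 4, it holds from $t^*=17$ on.

For gaps in $\{1,2,3\}$, we have $F=\{0,1,2\}$ and $g=2$. Theorem 3 with $(p_1,p_2,p_3)=(99,100,101)$ gives a system of order $5960$. Twenty consecutive measurements determine its state, but its horizon exceeds $19\,997\,977$.

Finally, the numerical example in [1] repeats the gaps $4,3,5$ periodically. For that scheme, Remark 1 gives $T_K(n)\le12n+1$. If the same gaps occur in arbitrary order, Corollary 2 gives $T_K(n)\ge2^{cn^{1/4}}$ for large $n$.

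## VI. Conclusion

For linear systems and sampling schemes satisfying Assumption 1, the worst-case horizon in the condition of [1] is governed by the size of the largest obstruction. It is $\Theta(n^d)$ when this size is $d$, and superpolynomial when the sizes are unbounded. The lower bounds apply to every class of nonlinear systems that contains the linear ones, whereas the upper bounds are proved for linear systems only.

Two questions remain open. For $d\ge3$, our examples have several outputs and pathological sampling periods, and we do not know whether the order $n^d$ can be reached without these features. For regular schemes with $d=\infty$, the precise power of $n$ in the exponent is not determined.
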